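# Approximating the Strategy to Commit to in One-Level Tree Polymatrix Games: A Linear Ratio Is Optimal Exactly When FPT ≠ W[P]

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader commits to a mixed strategy, and $n$ non-interacting followers (equivalently, $n$ types of one follower) best-respond, breaking ties optimistically or pessimistically. When the leader's payoffs are nonnegative, her optimal utility is known to be approximable within $O(n)$ and $\mathsf{NP}$-hard to approximate within $n^{1-\varepsilon}$. We close this gap: a polynomial-time algorithm with ratio $O(n/g(n))$, for some computable, nondecreasing and unbounded $g$, exists *if and only if* $\mathsf{FPT}=\mathsf{W[P]}$. Unless $\mathsf{FPT}=\mathsf{W[1]}$, the linear barrier also holds for algorithms that are fixed-parameter in the numbers of followers and of leader's actions. Finally, suppose that each follower has at most $\mu(n)$ actions, for an efficiently computable $\mu$ between $\log n$ and $n$. Then the ratio $O(n\log\mu(n)/\log n)$ is achievable, and it is optimal in the same sense unless $k$-Clique has a randomized fixed-parameter algorithm.

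## Introduction

In a leadership game, one player announces a mixed strategy and the others respond to it. This is the usual model of randomized patrolling and inspection, where a defender faces several attackers, or one attacker whose preferences she does not know. With $n$ such opponents and nonnegative payoffs, she can secure about a $1/n$ fraction of her optimal utility by optimizing against one opponent and ignoring the rest. In this paper, we determine when an efficient algorithm can beat this guarantee by more than a constant factor.

**Related works.** With one follower, an optimal commitment can be computed in polynomial time under optimistic tie-breaking (Conitzer and Sandholm 2006). The same holds for the supremum of the leader's utility under pessimistic tie-breaking (von Stengel and Zamir 2010). With $n$ follower types, the optimistic problem is Poly-$\mathsf{APX}$-complete (Letchford, Conitzer, and Munagala 2009), although it is polynomial for a fixed number of leader's actions (Personnat et al. 2025).

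The closest work is that of De Nittis, Marchesi, and Gatti (2018), who prove Poly-$\mathsf{APX}$-completeness for pessimistic followers in one-level tree polymatrix games. Their algorithm has linear ratio. Their reduction, valid for both tie-breaking rules, turns an $n$-vertex graph into a star game with $n$ two-action followers whose value is the clique number. It therefore excludes the ratio $n^{1-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$ (Zuckerman 2007). It also excludes $n/2^{(\log n)^{3/4+\varepsilon}}$ unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms (Khot and Ponnuswami 2006). That reduction cannot give a linear bound, because cliques can be approximated within $O(n(\log\log n)^2/\log^3 n)$ (Feige 2004).

Our tools come from parameterized complexity. The link between $\mathsf{W[P]}$ and limited nondeterminism is classical (Cai et al. 1995; Flum and Grohe 2006). Marx (2013) uses hashing and Reed–Solomon codes to create gaps for weighted circuit problems. Codes also give strong gaps for the MaxCover problem (Karthik, Laekhanukit, and Manurangsi 2019; Karthik and Livni Navon 2021). A recent preprint (arXiv:2612.28938) proves $\mathsf{W[P]}$-completeness of a different, exact problem: optimistic bilevel linear optimization parameterized by the number of follower variables.

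**Original contributions.** All our results concern nonnegative leader's payoffs, and all hold for both tie-breaking rules. The algorithms apply to one-level tree games, and the lower bounds already hold for star games. We call a ratio *sublinear* if it is $O(n/g(n))$ for a computable, nondecreasing and unbounded $g$.

We replace Poly-$\mathsf{APX}$-completeness with an exact characterization. Let $g$ be nondecreasing and efficiently computable, with $1\le g(n)\le n$. We prove that the ratio $O(n/g(n))$ is achievable in polynomial time if and only if satisfiability of size-$N$ circuits with $g(N)\log N$ inputs is in $\mathsf P$ (Theorem 5). In particular, a sublinear ratio is achievable if and only if $\mathsf{FPT}=\mathsf{W[P]}$ (Theorem 6). Thus the lower bound has the best possible order, and its assumption is necessary. The reduction is deterministic and does not use the PCP theorem.

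We then restrict the number of actions. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no sublinear ratio is achievable even in time that is fixed-parameter in the numbers of followers and of leader's actions (Theorem 7). For an efficiently computable bound $\log n\le\mu(n)\le n$ on the followers' actions, we locate the threshold at $n\log\mu(n)/\log n$, assuming that $k$-Clique has no randomized fixed-parameter algorithm (Theorem 8).

The idea of letting each follower check one coordinate of a codeword comes from the works on MaxCover. Indeed, their instances could be combined with our Lemma 3 to obtain a linear bound under the stronger assumption $\mathsf{FPT}\ne\mathsf{W[1]}$, with unrestricted action sets. For the theorems above we give different constructions, in which any few followers force a mixed strategy to contain an entire discrete witness.

## Problem Formulation

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. Throughout, $n$ counts the followers only. The leader has $d$ actions, and $\Delta\subset\mathbb R^d$ is the simplex of her strategies.

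**Definition 1.** In a *One-Level Tree Polymatrix Game* (OLTPG), each follower $p\in[n]$ has a finite action set $A_p$. If the leader plays $s\in\Delta$ and $p$ plays $a\in A_p$, then $p$ receives $U_p(a,s)$ and the leader receives $V_p(a,s)$ from this interaction. Both are linear forms in $s$ with rational coefficients. The leader's utility is the sum over all interactions. A *Star Polymatrix Game* (SPG) is an OLTPG in which $A_p$ and $V_p$ do not depend on $p$.

We always assume that the coefficients of the forms $V_p(a,\cdot)$ are nonnegative, as the known linear approximation also requires. We set $m=\max_p|A_p|$ and denote by $|\Gamma|$ the length of the binary encoding of a game $\Gamma$.

Let $BR_p(s)$ be the set of actions maximizing $U_p(\cdot,s)$. The leader's optimistic and pessimistic utilities are

$$V^+(s)=\sum_{p}\max_{a\in BR_p(s)}V_p(a,s),\qquad V^-(s)=\sum_{p}\min_{a\in BR_p(s)}V_p(a,s).$$

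Both can be evaluated in polynomial time. Their suprema over $\Delta$, denoted $OPT^+$ and $OPT^-$, are the values of an *Optimistic* and of a *Pessimistic Leader-Follower Equilibrium* (O-LFE and P-LFE). An algorithm approximates an O-LFE with ratio $\rho$ if it returns a strategy $s$ with $V^+(s)\ge OPT^+/\rho$, and likewise for a P-LFE.

Our hard instances have the following form.

**Definition 2.** An SPG $\Gamma$ is a *unit SPG* if the leader's payoff in each interaction is 0 or 1, depends only on the follower's action, and $OPT^+=OPT^-$. We call this common number the *value* of $\Gamma$.

A Bayesian game with $n$ follower types becomes an OLTPG once the leader's payoffs against each type are multiplied by the probability of that type. Conversely, an SPG is a Bayesian game with a uniform prior and type-independent leader's payoffs, up to a factor $n$ in her utility. Hence our results also hold for Bayesian games, with $n$ the number of types.

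Circuits consist of NAND gates of fan-in two. The size $N\ge2$ of a circuit counts all its nodes, including the inputs. A function $g$ on the positive integers is *admissible* if it is nondecreasing, takes values $g(n)\in[n]$, and is computable in time polynomial in $n$.

**Definition 3.** $\mathrm{SAT}[g]$ is the satisfiability problem for circuits of size $N$ with at most $g(N)\log N$ inputs.

An algorithm is *fixed-parameter* in $k$ if its running time is $f(k)$ times a polynomial in the input length, for a computable $f$. We use two standard facts (Flum and Grohe 2006).

- $k$-Clique has a fixed-parameter algorithm if and only if $\mathsf{FPT}=\mathsf{W[1]}$.
- Satisfiability of size-$N$ circuits with at most $k\log N$ inputs has a fixed-parameter algorithm if and only if $\mathsf{FPT}=\mathsf{W[P]}$.

The second fact is the circuit form of the definition of $\mathsf{W[P]}$ by machines with limited nondeterminism. Since $\mathsf{W[1]}\subseteq\mathsf{W[P]}$, the assumption $\mathsf{FPT}\neq\mathsf{W[P]}$ follows from $\mathsf{FPT}\neq\mathsf{W[1]}$.

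## Finding an Approximate Equilibrium

First, we reduce approximation to a search among candidates with short descriptions. The argument combines the partitioning method of Halldórsson (2000) with the linear programs of von Stengel and Zamir (2010) and De Nittis, Marchesi, and Gatti (2018).

**Lemma 1.** *Fix a sign $*\in\{+,-\}$. There is a polynomial-time algorithm that maps an OLTPG, a set $T\subseteq[n]$ and a profile $a\in\prod_{p\in T}A_p$ to a strategy $s(T,a)$, with the following property. In every partition of $[n]$ into $h$ groups, some group $T$ has a profile $a$ with*

$$V^*(s(T,a))\ge \frac{OPT^*}{2h}.$$

*Proof.* Let $\Delta(a)$ be the polytope of strategies to which $a_p$ is a best response for every $p\in T$. There are finitely many pairs $(T,a)$. It therefore suffices to find, for each $s\in\Delta$, a group and a profile with $V^*(s(T,a))\ge V^*(s)/(2h)$. We always take a group $T$ that contributes at least $V^*(s)/h$ to $V^*(s)$.

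In the optimistic case, the algorithm maximizes $\sum_{p\in T}V_p(a_p,\cdot)$ over $\Delta(a)$, and returns any strategy if $\Delta(a)$ is empty. Let $a$ consist of the optimistic responses to $s$. Since the other followers contribute nonnegative amounts, $V^+(s(T,a))\ge V^+(s)/h$.

In the pessimistic case, write $b\sim a_p$ if $U_p(b,\cdot)$ and $U_p(a_p,\cdot)$ are the same form. Define

$$\Delta^\circ(a)=\{x\in\Delta: U_p(a_p,x)>U_p(b,x)\ \text{ for all } p\in T,\ b\not\sim a_p\},$$

$$f_a(x)=\sum_{p\in T}\min_{b\sim a_p}V_p(b,x).$$

The function $f_a$ is concave and nonnegative, and $V^-\ge f_a$ on $\Delta^\circ(a)$. By linear programming, the algorithm tests whether $\Delta^\circ(a)$ is empty, in which case it returns any strategy. Otherwise, it finds a point $s'\in\Delta^\circ(a)$ and a maximizer $s''$ of $f_a$ over $\Delta(a)$, and returns $(s'+s'')/2$. This point lies in $\Delta^\circ(a)$, so

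$$V^-(s(T,a))\ge\tfrac12\max_{\Delta(a)}f_a.$$

It remains to choose $a$. A nonzero linear form vanishes on a nowhere dense subset of $\Delta$. Hence $s$ is the limit of a sequence of strategies at which no follower is indifferent between two inequivalent actions. Each term of the sequence belongs to some $\Delta^\circ(a)$, so one profile $a$ occurs infinitely often. For this profile, $\Delta^\circ(a)\neq\emptyset$ and $s\in\Delta(a)$. All actions equivalent to $a_p$ are best responses to $s$, so $f_a(s)$ is at least the contribution of $T$ to $V^-(s)$. $\square$

Splitting the followers into $\lceil n/k\rceil$ groups of size at most $k$ and trying all profiles gives the next result.

**Theorem 2.** *For every $k\in[n]$, an O-LFE and a P-LFE of an OLTPG $\Gamma$ can be approximated with ratio $2\lceil n/k\rceil$ in time $m^k\cdot\mathrm{poly}(|\Gamma|)$.*

In particular, the ratio $\varepsilon n+2$ is achievable in polynomial time for every constant $\varepsilon>0$.

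## Approximating an Equilibrium with a Sublinear Ratio

We start with an intermediate problem that handles tie-breaking for all our reductions.

**Definition 4.** A *face system* in dimension $d$ gives each follower $p\in[n]$ a list of $r$ *requirements* and a list of $o\ge 1$ *options*. All of them are linear forms on $\mathbb R^d$ with integer coefficients. A strategy $s\in\Delta$ *satisfies* $p$ if all her requirements and options are nonnegative at $s$, and at least one of her options is zero at $s$. The *value* of the system is the largest number of followers satisfied by one strategy.

We write requirements as inequalities, and an equation counts as two requirements. A constant $c$ stands for the form $c\sum_i s_i$.

**Lemma 3.** *A face system can be converted in polynomial time into a unit SPG with the same value, $n$ followers, $d$ leader's actions, and $2o+r+1$ actions per follower.*

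*Proof.* Let the integer $M\ge1$ bound the absolute values of all coefficients, and set

$$\eta=\frac{1}{2\,(d+1)!\,(3M)^{d+1}}.$$

Follower $p$ has the following actions:

- for each of her options $D$, a *good* action with utility $\eta-D(s)$;
- for each of her requirements and options $J$, a *bad* action with utility $-2J(s)$;
- one further *bad* action with utility $0$.

The leader receives 1 from a good action and 0 from a bad one. Numbering the actions in the same way for all followers gives an SPG.

If $s$ satisfies $p$, then some good action has utility $\eta>0$, while all bad actions have utility at most 0. Every best response of $p$ is then good. Thus $OPT^-$ is at least the value of the system.

Conversely, fix $s\in\Delta$, and let $S$ be the set of followers with a good best response, so that $V^+(s)=|S|$. Assume $S\ne\emptyset$, and let $D_p$ be the option associated with such a response of $p\in S$. Consider the linear program that minimizes $\theta$ over $s'\in\Delta$ and $\theta\in\mathbb R$, subject to

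$$D_p(s')\le\theta,\qquad D_p(s')-2J(s')\le\theta$$

for all $p\in S$ and all requirements and options $J$ of $p$.

The point $(s,\eta)$ is feasible. The feasible region contains no line and $\theta$ is bounded below, so the optimum $\theta^*\le\eta$ is attained at a vertex. By Cramer's rule, $\theta^*$ is a rational number with denominator at most $(d+1)!(3M)^{d+1}$. Hence $\theta^*\le0$.

At an optimal $s'$, the first constraint gives $D_p(s')\le0$. The second, with $J=D_p$, gives $D_p(s')\ge0$. So $D_p(s')=0$, and then $J(s')\ge0$ for every $J$. Therefore $s'$ satisfies all of $S$, and $OPT^+$ is at most the value of the system. Since $OPT^-\le OPT^+$, the three numbers coincide. $\square$

Now we give the main reduction. The leader is asked to encode an assignment as a vector $x$ of $k$ digits, and each follower checks one linear function of $x$. Any $k$ of these functions determine $x$, but they do not prevent it from being fractional. To force integrality, we apply the same checks after conditioning on each value of each digit, in the manner of Sherali and Adams (1990). The circuit is then evaluated by linear inequalities, as in the standard proof that linear programming is $\mathsf P$-hard (see Dobkin, Lipton, and Reiss 1979).

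**Theorem 4.** *Given a circuit $C$ of size $N$ with $v\ge1$ inputs, and integers $n,\lambda\ge1$, one can construct in time $\mathrm{poly}(N,n,2^\lambda)$ a unit SPG with $n$ followers whose value is $n$ if $C$ is satisfiable, and less than $v/\lambda$ otherwise.*

*Proof.* By Lemma 3, it suffices to construct a face system.

*Mapping.* Let $k=\lceil v/\lambda\rceil$ and $\Sigma=\{0,\dots,2^\lambda-1\}$. After adding unused inputs, we identify assignments with vectors $x\in\Sigma^k$. The input $(j,\ell)$ receives the $\ell$-th bit of $x_j$.

Choose a prime $\pi$ with $n<\pi\le2n$. For $p\in[n]$, let $\gamma_p\in\{1,\dots,\pi-1\}^k$ have entries $\gamma_{p,i}=p^{\,i-1}\bmod\pi$. Any $k$ of these vectors are linearly independent over $\mathbb R$, because their determinant is an integer that reduces modulo $\pi$ to a nonzero Vandermonde determinant. For $x\in\Sigma^k$, the product $\gamma_p\cdot x$ belongs to $B=\{0,\dots,2nk2^\lambda\}$.

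The coordinates of the leader's strategy are

$$\sigma,\qquad w_{j,a},\qquad y_{j,a,i},\qquad z_{p,b,j,a},\qquad \nu_h,$$

where $i,j\in[k]$, $a\in\Sigma$, $p\in[n]$, $b\in B$, and $h$ ranges over the nodes of $C$. We write $y_{j,a}$ for the vector $(y_{j,a,i})_{i\in[k]}$.

All followers have the same requirements. For all $j$, $a$ and $p$, we require

$$\sum_{a'\in\Sigma} w_{j,a'}=\sigma,\tag{1}$$

$$y_{j,a,j}=a\,w_{j,a},\tag{2}$$

$$\sum_{b\in B} z_{p,b,j,a}=w_{j,a},\qquad \sum_{b\in B} b\,z_{p,b,j,a}=\gamma_p\cdot y_{j,a}.\tag{3}$$

For each input $h=(j,\ell)$, we require

$$\nu_h=\sum_{a:\ \text{bit $\ell$ of $a$ is }1}w_{j,a}.\tag{4}$$

For each gate $h$ with predecessors $h'$ and $h''$, we require

$$\nu_h\ge\sigma-\nu_{h'},\qquad \nu_h\ge\sigma-\nu_{h''},\qquad \nu_h\le\sigma,\qquad \nu_h\le2\sigma-\nu_{h'}-\nu_{h''}.\tag{5}$$

For the output node, we require $\nu_{\mathrm{out}}=\sigma$. Finally, follower $p$ has one option for each $b\in B$, namely

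$$D_{p,b}=\sum_{b'\ne b}\ \sum_{j,a}z_{p,b',j,a}.$$

The system can be written down in time $\mathrm{poly}(N,n,2^\lambda)$.

*YES-instance.* Let $x\in\Sigma^k$ satisfy $C$. Set

$$\sigma=1,\qquad w_{j,a}=\mathbf 1[a=x_j],\qquad y_{j,a}=w_{j,a}\,x,\qquad z_{p,b,j,a}=w_{j,a}\,\mathbf 1[b=\gamma_p\cdot x],$$

and let $\nu_h$ be the value of node $h$ on input $x$. All requirements hold, all options are nonnegative, and $D_{p,\gamma_p\cdot x}=0$ for every $p$. These conditions are homogeneous. Dividing by the sum of the coordinates therefore gives a strategy that satisfies all $n$ followers.

*NO-instance.* Suppose that some $s\in\Delta$ satisfies a set $S$ of $k$ followers. We show that $C$ is satisfiable.

First, $\sigma>0$. Otherwise, (1) gives $w=0$. Then (3) gives $z=0$ and, as $\gamma_p$ has positive entries, $y=0$. Finally, (4) and (5) give $\nu=0$, contradicting $s\in\Delta$.

For $p\in S$, choose $b_p$ with $D_{p,b_p}(s)=0$. Then $z_{p,b,j,a}=0$ whenever $b\ne b_p$, so (3) yields

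$$\gamma_p\cdot y_{j,a}=b_p\,w_{j,a}\qquad\text{for all }p\in S,\ j\in[k],\ a\in\Sigma.$$

Let $x\in\mathbb R^k$ be the unique solution of the equations $\gamma_p\cdot x=b_p$, for $p\in S$. By linear independence, $y_{j,a}=w_{j,a}\,x$ for all $j$ and $a$. Substituting in (2), we obtain

$$(x_j-a)\,w_{j,a}=0.$$

By (1), for each $j$ some $w_{j,a}$ is positive. It follows that $x_j\in\Sigma$ and $w_{j,a}=\sigma\,\mathbf 1[a=x_j]$.

By (4), $\nu_h/\sigma$ is the value of $h$ under $x$ for every input $h$. By (5) and induction, the same holds for every gate. Since $\nu_{\mathrm{out}}=\sigma$, the assignment $x$ satisfies $C$.

Hence, if $C$ is unsatisfiable, the value is at most $k-1<v/\lambda$. $\square$

In Theorem 4, each follower accounts for $\lambda$ bits of the witness, and $\lambda$ may be logarithmic in the size of the game. The candidates of Lemma 1 also cost a logarithmic number of bits per follower. This match gives the following equivalence.

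**Theorem 5.** *For every admissible $g$, the following are equivalent.*

*(a) $\mathrm{SAT}[g]\in\mathsf P$.*

*(b) In OLTPGs, both an O-LFE and a P-LFE can be approximated in polynomial time with ratio $O(n/g(n))$.*

*(c) In unit SPGs, at least one of them can be approximated in polynomial time with ratio $O(n/g(n))$.*

*Proof.* Clearly, (b) implies (c).

Assume (c), with ratio at most $cn/g(n)$ for an integer $c\ge1$. Given a circuit of size $N$ with $v\le g(N)\log N$ inputs, apply Theorem 4 with $n=N$ and $\lambda=c\lceil\log N\rceil$. This takes polynomial time. If the circuit is satisfiable, the algorithm returns a strategy of utility at least $g(N)/c$. Otherwise, every strategy has utility less than $v/\lambda\le g(N)/c$. Evaluating the returned strategy decides satisfiability, which proves (a).

Assume (a), and fix an OLTPG $\Gamma$ and a sign $*$. Let $k=g(n)$ and $\ell=\lceil\log|\Gamma|\rceil$, and split the followers into $\lceil n/k\rceil$ groups of size at most $k$. A group $T$ and a profile $a$ can be encoded with $(k+1)\ell\le2k\ell$ bits. By Lemma 1, $V^*(s(T,a))$ is computable in polynomial time. In particular, it is either zero or lies in $[2^{-\beta},2^\beta]$, for an integer $\beta$ given by a fixed polynomial in $|\Gamma|$.

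For each integer $i\in[-\beta,\beta]$, construct a polynomial-size circuit $C_i$ that accepts exactly the encodings of pairs with $V^*(s(T,a))\ge2^i$. Pad it with unused gates to a size $N\ge2^{2\ell}$. Then $N\ge n$ and $g(N)\log N\ge2k\ell$, so $C_i$ is an instance of $\mathrm{SAT}[g]$. The same is true after fixing some inputs and padding again.

Using (a), we find the largest $i$ for which $C_i$ is satisfiable, and we recover an accepted pair one bit at a time. The corresponding strategy has at least half the utility of the best candidate. By Lemma 1, the ratio is at most $4\lceil n/k\rceil\le 8n/g(n)$. If no $C_i$ is satisfiable, then $OPT^*=0$ and any strategy is optimal. This proves (b). $\square$

Our main result follows from Theorems 4 and 5.

**Theorem 6.** *The following are equivalent.*

*(i) $\mathsf{FPT}=\mathsf{W[P]}$.*

*(ii) In OLTPGs, both an O-LFE and a P-LFE can be approximated in polynomial time with a sublinear ratio.*

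*(iii) In unit SPGs, at least one of them can be approximated with a sublinear ratio in time $f(n)\cdot\mathrm{poly}(|\Gamma|)$, for some computable $f$.*

*Proof.* Assume (i). Then size-$N$ circuits with at most $k\log N$ inputs can be tested in time $f(k)N^{O(1)}$, for some computable $f$. Fix a machine computing $f$. Let $g(N)$ be the largest $k\le N$ such that the machine computes $f(k)$ within $N$ steps and $f(k)\le N$, with $g(N)=1$ if there is no such $k$. This function is admissible and unbounded. Moreover, $\mathrm{SAT}[g]$ is decidable in time $\max\{f(1),N\}\cdot N^{O(1)}$. Theorem 5 gives (ii), which in turn implies (iii).

Assume (iii), with ratio at most $cn/g(n)$. Given a circuit of size $N$ with at most $k\log N$ inputs, compute from $k$ alone a number $n$ with $g(n)\ge ck$. Apply Theorem 4 with this $n$ and $\lambda=\lceil\log N\rceil$. If the circuit is satisfiable, the algorithm returns a strategy of utility at least $g(n)/c\ge k$. Otherwise, all strategies have utility less than $k$. The whole procedure is fixed-parameter in $k$, so (i) holds. $\square$

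**Discussion.** Under $\mathsf{FPT}\ne\mathsf{W[P]}$, Theorems 2 and 6 show that the ratio $n$ can be improved by every constant factor, but by no computable, nondecreasing and unbounded one. Theorem 5 also describes the intermediate ratios. For example, for a fixed integer $c\ge1$, the ratio $O(n/\log^c n)$ is achievable in polynomial time exactly when circuits with $\log^{c+1}N$ inputs can be tested in polynomial time.

Taking $\lambda=1$ and $n=\lceil v^{1/\varepsilon}\rceil$ in Theorem 4 shows that it is $\mathsf{NP}$-hard to distinguish value $n$ from value less than $n^\varepsilon$, for every fixed $\varepsilon\in(0,1)$. This recovers the known $n^{1-\varepsilon}$ bound, now on instances where the leader can collect her maximum payoff from every follower. Unlike the earlier instances, ours give the followers many actions. By Theorem 2, this is unavoidable for a linear lower bound.

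## Equilibrium Approximation in Games with Few Actions

In Theorem 4, both the leader and the followers have many actions. We now restrict each side in turn. In this section, $G$ is a simple graph with vertex set $[Q]$, and $k\ge2$.

First, we let the number $d$ of leader's actions be a parameter. The leader's strategy describes two low-degree polynomials, and each follower checks at one point that the second is the square of the first. This multiplicative property of Reed–Solomon codes is familiar from packed secret sharing (Franklin and Yung 1992).

**Theorem 7.** *Unless $\mathsf{FPT}=\mathsf{W[1]}$, no algorithm running in time $f(n,d)\cdot\mathrm{poly}(|\Gamma|)$, with $f$ computable, approximates an O-LFE or a P-LFE in unit SPGs with a sublinear ratio. The same holds for ratios bounded by a computable function of $d$.*

*Proof.* We reduce from $k$-Clique. For any $n$, we construct a face system of dimension $3k$ whose value is $n$ if $G$ has a $k$-clique, and at most $2k-2$ otherwise.

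*Mapping.* Let $H=kQ(n+2k)^k$. Given $s\in\Delta$, let $X$ and $Y$ be the real polynomials, of degrees at most $k-1$ and $2k-2$, such that

$$X(j)=3kH^2s_j\quad(j\in[k]),\qquad Y(j)=3kH^2s_{k+j}\quad(j\in[2k-1]).$$

The Lagrange basis for the nodes $1,\dots,r$ consists of the polynomials $\binom{t-1}{j-1}\binom{r-t}{r-j}$, which take integer values at integers $t$. Hence, for integers $t$ and $b$, the quantities $X(t)$, $Y(t)$ and

$$D_{t,b}=Y(t)-2bX(t)+b^2$$

are linear forms in $s$ with integer coefficients. If $Y=X^2$, then $D_{t,b}=(X(t)-b)^2$.

The options of follower $p$ are the forms $D_{p,b}$, for integers $b$ with $|b|\le H$. Her requirements are

$$D_{p,b}\ge X(p)-b,\qquad D_{p,b}\ge b-X(p)\qquad(|b|\le H),\tag{6}$$

$$1\le X(j)\le Q,\qquad D_{j,u}\ge X(j)-u\qquad(j\in[k],\ u\in[Q]),\tag{7}$$

and, for all $i<j$ in $[k]$ and all vertices $u,u'$ that are equal or non-adjacent,

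$$D_{i,u}+D_{j,u'}\ge1.\tag{8}$$

The construction takes time $f_0(n,k)\,Q^{O(1)}$ for a computable $f_0$.

*YES-instance.* Let $x_1,\dots,x_k$ form a clique. Let $X$ interpolate the values $X(j)=x_j$, and let $Y=X^2$. For $t\in[n+2k]$, the Lagrange formula shows that $X(t)$ is an integer with $|X(t)|\le H$. The corresponding coordinates $s_1,\dots,s_{3k-1}$ therefore lie in $[0,1/(3k)]$, and $s_{3k}$ completes them to a strategy.

Requirements (6) and (7) hold because $x_j\in[Q]$ and $e^2\ge|e|$ for every integer $e$. Requirement (8) holds because $(x_i,x_j)\ne(u,u')$. All options are squares, and $D_{p,X(p)}=0$. Thus all followers are satisfied.

*NO-instance.* Suppose that $s$ satisfies $2k-1$ followers. For each such follower $p$, some $D_{p,b}$ vanishes. Then (6) gives $X(p)=b$, and so $Y(p)=b^2=X(p)^2$. The polynomial $Y-X^2$ has degree at most $2k-2$ and $2k-1$ distinct roots, so $Y=X^2$.

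Now (7) gives $(X(j)-u)(X(j)-u-1)\ge0$ for all $u\in[Q]$. Taking $u=\lfloor X(j)\rfloor$ shows that $X(j)\in[Q]$. By (8), the vertices $X(1),\dots,X(k)$ are distinct and pairwise adjacent. Hence, if $G$ has no $k$-clique, the value is at most $2k-2$.

*Contradiction.* For either kind of ratio $\rho$ in the statement, we can compute from $k$ a number $n$ such that $n/\rho>2k-2$ when $d=3k$. Applying Lemma 3 and running the algorithm then decides $k$-Clique in fixed-parameter time. $\square$

Finally, we bound the number of followers' actions. The followers now only confine the leader's strategy to a short list of edges. We extract a clique from that list with a hash function that is injective on it, a device also used by Guruswami and Ren (2026) for set cover. To keep the number of requirements small, we use the classical argument for the neighborliness of the moment curve (Gale 1963).

**Theorem 8.** *Let $\mu$ be an integer-valued function, computable in time polynomial in $n$, with $\max\{2,\log n\}\le\mu(n)\le n$ for $n\ge2$. Consider games with $n\ge2$ followers and $m\le\mu(n)$.*

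*(a) In such OLTPGs, an O-LFE and a P-LFE can be approximated in polynomial time with ratio $8n\log\mu(n)/\log n$.*

*(b) Suppose that $k$-Clique has no bounded-error randomized fixed-parameter algorithm, and let $g$ be computable, nondecreasing and unbounded. Then, in such unit SPGs, neither equilibrium can be approximated in polynomial time with ratio*

$$O\!\left(\frac{n\log\mu(n)}{g(n)\log n}\right).$$

*Proof.* Part (a) is Theorem 2 with $k=\lfloor\log n/\log\mu(n)\rfloor$, for which $m^k\le n$. For (b), suppose that an algorithm has the stated ratio with constant $c$. We reduce from $k$-Clique.

*Mapping.* For a given $n$, write $\mu=\mu(n)$, and let $q$ be the largest power of two not exceeding $\mu^{1/k^2}$. For large $n$ we have $q\ge2$, and thus $q^2\ge2q>\mu^{1/k^2}$. Set

$$L=\left\lceil\frac{2\log n}{\log q}\right\rceil\le\frac{5k^2\log n}{\log\mu}.$$

Since $\mu\ge\log n$, we have both $L\le5k^2\log n$ and $L\le5k^2\mu/\log\mu$. We can therefore compute from $k$ a number $n_0\ge8$ such that, for all $n\ge n_0$,

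$$q\ge2,\qquad k^4L^2\le n,\qquad 2\sqrt\mu+k^2(2L+1)+2\le\mu,\qquad g(n)>5ck^5.\tag{9}$$

Let $n$ be the least power of two with $n\ge n_0$ and $n^k\ge Q$.

Let $E$ be the set of ordered pairs of adjacent vertices. For each follower $p$, independently draw uniformly random functions $\psi_p:E\to[q]$ and $\phi_p:[Q]\to[n^3]$. Let $\tau(\alpha,\alpha')=n^3\alpha+\alpha'$, which is injective on $[n^3]^2$. For $e=(u,u')\in E$, put $\tau_p(e)=\tau(\phi_p(u),\phi_p(u'))$.

The leader has a coordinate $w_{i,j,e}$ for all $i<j$ in $[k]$ and $e\in E$. She also has a coordinate $z_{p,y}$ for all $p\in[n]$ and $y\in[n^3]^k$. The requirements of follower $p$ are

$$\Big(n+\tbinom k2\Big)\sum_y z_{p,y}\ge1,\tag{10}$$

$$\sum_y\tau(y_i,y_j)^h\,z_{p,y}=\sum_{e\in E}\tau_p(e)^h\,w_{i,j,e}\qquad(i<j,\ \ 0\le h\le2L).\tag{11}$$

She has one option for each vector $b=(b_{ij})_{i<j}$ with entries in $[q]$, namely

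$$D_{p,b}=\sum_{i<j}\ \sum_{e:\,\psi_p(e)\ne b_{ij}}w_{i,j,e}.$$

There are at most $\sqrt\mu$ options and at most $1+k^2(2L+1)$ requirements per follower. By (9), Lemma 3 produces a game with $m\le\mu$. All coefficients have $O(k+L\log n)$ bits, and $n^{3k+1}\le(2n_0)^{4k}Q^4$. The construction therefore takes fixed-parameter time.

*YES-instance.* Let $x_1,\dots,x_k$ form a clique. Put probability $1/(n+\binom k2)$ on each coordinate $w_{i,j,(x_i,x_j)}$, and on each coordinate $z_{p,y}$ with $y=(\phi_p(x_1),\dots,\phi_p(x_k))$. Then (10) and (11) hold, all options are nonnegative, and $D_{p,b}=0$ for $b_{ij}=\psi_p(x_i,x_j)$. The value is $n$ for every outcome of the random choices.

*NO-instance.* Let $K=k^3L+1$. We first show that, with probability at least $3/4$, both of the following hold.

- **(A)** For every set of $L+1$ elements of $E$, fewer than $K$ of the functions $\psi_p$ are constant on it.
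- **(B)** For every set of at most $k^2L$ vertices, fewer than $K$ of the functions $\phi_p$ fail to be injective on it.

Fix a set and a follower. The probability of being constant in (A) is $q^{-L}\le n^{-2}$. The probability of a collision in (B) is at most $k^4L^2/n^3\le n^{-2}$. Since $2(L+1)\le k^2L$, there are at most $Q^{k^2L}\le n^{k^3L}$ nonempty sets of each kind. By independence and a union bound, (A) or (B) fails with probability at most

$$2\cdot n^{k^3L}\cdot n^K\cdot n^{-2K}=\frac2n\le\frac14.$$

Assume (A) and (B), and suppose that a strategy satisfies $K$ followers. Let $E_{ij}=\{e:w_{i,j,e}>0\}$. Each satisfied follower $p$ has a vanishing option, so $\psi_p$ is constant on each $E_{ij}$. By (A), $|E_{ij}|\le L$. The set $W$ of all vertices occurring in the sets $E_{ij}$ thus has at most $k^2L$ elements. By (B), $\phi_p$ is injective on $W$ for some satisfied follower $p$.

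By (10), there is a vector $y^*$ with $z_{p,y^*}>0$. Fix $i<j$ and consider the nonnegative polynomial

$$\Pi(t)=\prod_{e\in E_{ij}}\big(t-\tau_p(e)\big)^2,$$

where an empty product equals 1. Its degree is at most $2L$, so (11) gives

$$\sum_y\Pi\big(\tau(y_i,y_j)\big)\,z_{p,y}=\sum_{e\in E_{ij}}\Pi\big(\tau_p(e)\big)\,w_{i,j,e}=0.$$

All terms on the left are nonnegative, so $\Pi(\tau(y^*_i,y^*_j))=0$. Hence some $(u,u')\in E_{ij}$ has $\phi_p(u)=y^*_i$ and $\phi_p(u')=y^*_j$.

This holds for all $i<j$. By injectivity, each $y_i^*$ has exactly one preimage $x_i$ in $W$, and $(x_i,x_j)\in E_{ij}$ for all $i<j$. So $x_1,\dots,x_k$ form a clique. Consequently, if $G$ has no $k$-clique, then with probability at least $3/4$ the value is at most

$$k^3L\le\frac{5k^5\log n}{\log\mu}.$$

*Contradiction.* On a YES-instance, the algorithm returns a strategy of utility at least $g(n)\log n/(c\log\mu)$. By (9), this exceeds $k^3L$. Comparing the returned utility with $k^3L$ decides $k$-Clique in fixed-parameter time, with error probability at most $1/4$. $\square$

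## Conclusions and Future Works

We characterized the polynomial-time approximability of optimistic and pessimistic equilibria in OLTPGs and SPGs with nonnegative leader's payoffs, and hence in the corresponding Bayesian games. A sublinear ratio is achievable exactly when $\mathsf{FPT}=\mathsf{W[P]}$. Under the stated hardness assumptions on $k$-Clique, the linear barrier persists when the number of leader's actions is a parameter, and it drops to $n\log\mu/\log n$ when the followers have at most $\mu$ actions, for $\log n\le\mu\le n$.

Two cases are outside the scope of our proofs. First, Theorem 8 gives no lower bound for fewer than $\log n$ actions per follower, and its reduction is randomized. Second, Lemma 3 uses an exponentially small payoff difference, written with polynomially many bits. It would be interesting to know whether the same thresholds hold for polynomially bounded integer payoffs, or for followers who best-respond only approximately.
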